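\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{On the Separation of Mean and Variance in Gaussian Heteroscedastic Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian regression with regularly spread covariates in $[0,1]^d$, where the unknown mean and log-variance functions lie in H\"older balls of orders $\alpha$ and $\gamma$. We show that the model is asymptotically equivalent, in Le Cam's sense, to a model whose likelihood is the product of a mean factor and a variance factor if and only if
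$$\alpha\gamma>\frac{d^2}{4}\qquad\text{and}\qquad \alpha>\frac d4+\frac{d^2}{8\gamma}.$$
The same condition is necessary and sufficient for independent priors on the two balls to give asymptotically independent posteriors, uniformly in the priors and on average over the data they generate. When it holds, we find the rate of both approximations up to logarithmic factors, and we construct a randomized transformation that turns the data, asymptotically, into a pure noise sample and a regression with known variances. For equispaced covariates in dimension one, the model is asymptotically equivalent to a two-stage white noise model exactly when $\alpha>1/2$ and $\gamma>1/2$.
\end{abstract}

\section{Introduction}

Two parameters of a statistical model are called separated if the likelihood is a function of the first times a function of the second. Independent priors then lead to independent posteriors, and the posterior of either parameter is the same whether or not the other is known. The classical examples are the cuts of Barndorff-Nielsen \cite{BN}. The mean and the variance of a normal sample are not separated, but they are orthogonal, and so they separate in the large sample limit. When both parameters are functions, this argument no longer applies: each pair of coordinates interacts weakly, but the number of pairs grows with the sample size.

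In Bayesian heteroscedastic regression it is usual to put independent priors on the mean function $\eta$ and the log-variance function $f$ \cite{GWB}, and factorized approximations of the posterior are used in computation \cite{TJV}. Hu \cite{Hu} studied posterior convergence rates for such priors when $\eta$ and $f$ have H\"older smoothness $\alpha,\gamma\ge1/2$. The method there bounds the entropy and the Kullback--Leibler divergence by a mean term plus a variance term, so that, as far as Hellinger rates are concerned, the model is treated as two problems placed side by side. Our question is when it really is two problems, for all priors and all bounded losses.

For estimation rates the interaction is well studied. In dimension one, Wang, Brown, Cai and Levine \cite{WBCL} (equispaced design) and Shen, Gao, Witten and Han \cite{SGWH} (random design) showed that an unknown mean leaves the minimax rate for the variance function unchanged if and only if $\alpha\ge\gamma/(4\gamma+2)$.

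Statements about all bounded losses are expressed through Le Cam's distance. With known variance, regression is asymptotically equivalent to white noise when $\alpha>d/2$; see Brown and Low \cite{BL} for $d=1$ and Rei\ss\ \cite{Reiss} for higher dimensions. With known mean and $d=1$, Grama and Nussbaum \cite{GN} proved the corresponding result for $\gamma>1/2$. The closest work to ours is that of Carter \cite{Carter}, who let both functions be unknown. For equispaced covariates in dimension one, he approximated the model by a two-stage experiment, in which one first observes $f$ in white noise, and then observes $\eta$ in white noise whose level is computed from the first stage. His theorem requires $\alpha>3/4$ and $\gamma>\max\{1,\alpha/(2\alpha-1)\}$. We know of no earlier result showing that the two functions cannot be separated by any approximating experiment.

In this paper we find the exact condition, for normal errors, H\"older balls and regularly spread covariates in any dimension. The model is asymptotically equivalent to some separated experiment if and only if
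\begin{equation}\label{region}
\alpha\gamma>\frac{d^2}{4}\qquad\text{and}\qquad\alpha>\frac d4+\frac{d^2}{8\gamma}.
\end{equation}
Inside this region we determine the distance to the nearest separated experiment up to logarithmic factors. The same threshold and rate govern the largest average posterior dependence that independent priors on the two balls can produce. The boundary of the region consists of two arcs meeting at $\alpha=\gamma=d/2$. Thus $\gamma$ may be arbitrarily small if $\alpha$ is large, while $\alpha$ must always exceed $d/4$. For $d=1$ the condition is strictly stronger than the one in \cite{WBCL}, so both functions can be estimable at their usual rates in a model that does not separate. For equispaced covariates with $d=1$, we also obtain a white noise approximation of Carter's form under the conditions $\alpha,\gamma>1/2$, which cannot be weakened.

The positive result uses a flow that rotates the mean out of the data and into an auxiliary noise vector, one frequency band at a time, while keeping the relevant sufficient statistics for the variance exactly fixed. The converse uses the fact that, in a separated experiment, the mean from one posterior draw can be paired with the variance from another.

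Section 2 sets out the model, and Section 3 states the results. They are proved in Section 4 from four lemmas, whose proofs are in the appendices. Section 5 discusses what remains open.

\section{The model}

We observe $y=(y_1,\dots,y_n)$, where
\begin{equation}\label{model}
y_i=\eta(x_i)+V^{1/2}(x_i)\epsilon_i,\qquad f=\log V,
\end{equation}
the $\epsilon_i$ are independent $N(0,1)$ variables, and the points $x_i\in[0,1]^d$ are known. Let $\alpha_0$ be the largest integer below $\alpha$. The ball $C^\alpha_L$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\alpha_0$ are bounded by $L$, those of order $\alpha_0$ being H\"older of order $\alpha-\alpha_0$ with constant $L$. Fix $\alpha,\gamma,L>0$. We write $\mathcal E_n$ for the experiment (\ref{model}) with parameter
$$\theta=(\eta,f)\in\Theta=C^\alpha_L\times C^\gamma_L .$$

A \emph{resolution} is an integer of the form $J=2^{jd}$, and $\mathcal I_J$ is the partition of $[0,1]^d$ into $J$ equal cubes. We assume that there is a constant $c_0$ such that, for all large $n$,
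\begin{equation}\label{design}
\frac{n}{c_0J}\le\#\{i:x_i\in I\}\le\frac{c_0n}{J}\qquad\text{for all } I\in\mathcal I_J,\quad J\le\frac{n}{(\log n)^2}.
\end{equation}
Regular grids satisfy this condition. By Chernoff's bound, so does almost every i.i.d.\ sequence of covariates whose density is bounded away from zero and infinity. For such random covariates our results hold conditionally on the design.

Let $\|P-Q\|_\TV=\sup_A|P(A)-Q(A)|$. All sample spaces are standard Borel. The Le Cam distance $\Delta$ between two experiments indexed by $\Theta$ is the infimum of the $\varepsilon$ for which there are Markov kernels, one in each direction, that carry the laws of one experiment to within $\varepsilon$ in total variation of the laws of the other, for all $\theta$. An experiment is \emph{separated} if it has densities of the form $p_\eta(\cdot)\,p'_f(\cdot)$, with nonnegative factors, with respect to some $\sigma$-finite measure. The two quantities we study are
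\begin{align*}
\Delta_n&=\inf\{\Delta(\mathcal E_n,\mathcal G):\mathcal G\text{ is separated}\},\\
D_n&=\sup_{\Pi_1,\Pi_2}E\,\big\|\Pi(\theta\in\cdot\,|y)-\Pi(\eta\in\cdot\,|y)\otimes\Pi(f\in\cdot\,|y)\big\|_\TV .
\end{align*}
Here $\Pi_1$ and $\Pi_2$ range over all priors on $C^\alpha_L$ and $C^\gamma_L$. The expectation is under the \emph{Bayes law}, in which $\theta\sim\Pi=\Pi_1\otimes\Pi_2$ and $y$ follows (\ref{model}).

\section{The main results}

Put
$$K_n=n^{d/(2\gamma+d)},\qquad J_n=\max\big\{n^{d/(2\alpha+d)},\ (n^2/K_n)^{d/(4\alpha+d)}\big\}.$$
The number $K_n$ counts the coefficients of $f$ that can be estimated. The first entry of $J_n$ does the same for $\eta$. The second is the finest resolution at which oscillations of $\eta$ can be detected within a cube of volume $1/K_n$, and it is the larger one exactly when $\alpha<\gamma$. Define $r=r(\alpha,\gamma)$ by $(J_nK_n/n)^{1/2}=n^{-r}$, that is,
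\begin{equation}\label{rate}
r=\min\Big\{\frac{4\alpha\gamma-d^2}{2(2\alpha+d)(2\gamma+d)},\ \frac{8\alpha\gamma-2\gamma d-d^2}{2(4\alpha+d)(2\gamma+d)}\Big\}.
\end{equation}
Then $r<1/2$, and $r>0$ is the same as (\ref{region}). We also put
$$\varepsilon_n=n^{-r}(\log n)^2,\qquad\delta_n=(K_n/n)^{1/2}(\log n)^2 .$$
Inequalities are meant for all large $n$. The constants $c,C>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $\alpha,\gamma,L,d,c_0$.

\subsection{Separating the two functions}

Consider the two-stage experiment $\mathcal F_n$ with observations
\begin{equation}\label{two}
z_i=e^{f(x_i)/2}\epsilon_i',\qquad w_i=\eta(x_i)+e^{\hat f(x_i;z)/2}\epsilon_i'',\qquad i=1,\dots,n,
\end{equation}
where all the errors are independent $N(0,1)$. The \emph{pilot} $\hat f=\hat f(\cdot\,;z)$ is any estimator based on $z$ such that $\|\hat f\|_\infty\le L$ and $\Pr(\|\hat f-f\|_\infty>\delta_n)\le1/n$ for all $f\in C^\gamma_L$. Lemma \ref{pilot} below provides one. The first stage is the variance problem with known mean. Given the first stage, the second is the mean problem with known variances. In particular, $\mathcal F_n$ is separated.

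\begin{theorem}\label{upper}
Assume (\ref{region}) and (\ref{design}), and let $\xi\sim N(0,I_n)$ be independent of $y$. For every pilot there is a Borel bijection $\Phi_n$ of $\mathbb R^{2n}$, not depending on $\theta$, such that for all $\theta\in\Theta$ the law of $\Phi_n(y,\xi)$ is within $C\varepsilon_n$ in total variation of the law of $(z,w)$ in (\ref{two}). Consequently
$$\Delta_n\le\Delta(\mathcal E_n,\mathcal F_n)\lesssim n^{-r}(\log n)^2 .$$
\end{theorem}

This is stronger than plugging in an estimate of $V$. Two regression models whose variance functions differ by the estimation error are typically almost singular. The map $\Phi_n$ alters the data so that the estimate becomes their true variance. For example, any confidence set for $\eta$ that is valid for known variances can be applied to $w$, with a loss of at most $C\varepsilon_n$ in coverage.

Write $\Pi_1(\cdot\,|w,z)$ for the posterior of $\eta$ in the second stage of (\ref{two}), and $\Pi_2(\cdot\,|z)$ for the posterior of $f$ in the first.

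\begin{corollary}\label{posterior}
Assume (\ref{region}) and (\ref{design}), and let $(z,w)=\Phi_n(y,\xi)$. For all priors $\Pi_1$ on $C^\alpha_L$ and $\Pi_2$ on $C^\gamma_L$, under the Bayes law,
$$E\,\big\|\Pi(\cdot\,|y)-\Pi_1(\cdot\,|w,z)\otimes\Pi_2(\cdot\,|z)\big\|_\TV\lesssim\varepsilon_n .$$
Hence $D_n\lesssim\varepsilon_n$. For fixed priors that give mass one to the whole spaces $C^\alpha$ and $C^\gamma$, the expectation in the definition of $D_n$ still tends to zero.
\end{corollary}

The last statement covers the rescaled squared exponential priors used in \cite{Hu}. For $d=1$ it also covers the integrated Brownian motion priors used there, provided that at least one of the two processes is integrated at least once.

Next let $d=1$. The two-stage white noise experiment $\mathcal W_n$ has the observations
$$dZ(x)=f(x)\,dx+\sqrt{2/n}\,dB_1(x),\qquad dW(x)=\eta(x)\,dx+\frac{e^{\check f(x;Z)/2}}{\sqrt n}\,dB_2(x),$$
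where $B_1,B_2$ are independent Brownian motions on $[0,1]$. Here $\check f$ is any jointly measurable estimator based on $Z$ with $\|\check f\|_\infty\le L$ and $\sup_f\Pr(\|\check f-f\|_\infty>\delta_n)\to0$. An example is a projection on piecewise polynomials, truncated at $\pm L$.

\begin{corollary}\label{white}
Let $d=1$ and $x_i=i/n$. Then $\Delta(\mathcal E_n,\mathcal W_n)\to0$ if and only if $\alpha>1/2$ and $\gamma>1/2$.
\end{corollary}

The form of $\mathcal W_n$ is due to Carter \cite{Carter}. He uses block averages in place of $\check f$, and his parameter space, unlike ours, is invariant under a change of scale.

\subsection{The converse}

The following bounds apply to every separated experiment, whatever its form.

\begin{theorem}\label{lower}
Assume (\ref{design}), and let $\alpha,\gamma,L>0$ be arbitrary. If $r>0$, then $\min\{\Delta_n,D_n\}\gtrsim n^{-r}/\log n$. If $r\le0$, then $\min\{\Delta_n,D_n\}\gtrsim1$.
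\end{theorem}

Together with Theorem \ref{upper} and Corollary \ref{posterior}, this gives the characterization.

\begin{corollary}
Under (\ref{design}), each of the statements $\Delta_n\to0$ and $D_n\to0$ is equivalent to (\ref{region}). When (\ref{region}) holds, both $\Delta_n$ and $D_n$ lie between $c\,n^{-r}/\log n$ and $C\,n^{-r}(\log n)^2$, with $r$ given by (\ref{rate}).
\end{corollary}

The two arcs of the boundary have different causes. When $\alpha\ge\gamma$, each coarse coefficient of $\eta$ interacts with many fine coefficients of $f$. When $\alpha<\gamma$, each coarse coefficient of $f$ interacts with the local energy of fine oscillations of $\eta$.

\section{The proofs for the main results}

We begin with some notation and four lemmas. A function is identified with its vector of values at the design points. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $u\circ z$ for the coordinatewise product, and $N(\mu,e^v)$ for the normal law with mean $\mu$ and covariance $\diag(e^{v_i})$.

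A \emph{subdesign} is a set of indices that satisfies (\ref{design}) with a larger fixed constant. By dealing out in turn the points in each of the smallest cubes in (\ref{design}), we can split the design into two subdesigns, and each of these into three. The facts below and Lemmas \ref{pilot}--\ref{flow} hold on any subdesign.

Let $\bar n$ be the largest resolution not exceeding $n/(\log n)^3$. For $J\le\bar n$, let $\mathcal S_J$ be the space of functions that are polynomials of degree at most $\max\{\alpha,\gamma\}$ on each cube of $\mathcal I_J$. The modulus of such a polynomial is at least half its supremum on a dyadic subcube of fixed relative size. So (\ref{design}) gives
\begin{equation}\label{norming}
\sup_{x\in I}b(x)^2\lesssim\frac Jn\sum_{x_i\in I}b(x_i)^2,\qquad b\in\mathcal S_J,\ I\in\mathcal I_J .
\end{equation}
Hence a least squares fit from $\mathcal S_J$, evaluated at any point, combines the $O(n/J)$ responses in the same cube with coefficients of size $O(J/n)$. The same holds for the space $\varphi\mathcal S_J$, for any function $\varphi$ with $e^{-L}\le\varphi\le e^{L}$. The orthogonal projection $P$ onto $\varphi\mathcal S_J$ is therefore bounded in the maximum norm, and Taylor's theorem gives
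\begin{equation}\label{approx}
|(I-P)(\varphi\eta)|_\infty\lesssim J^{-\alpha/d},\qquad\eta\in C^\alpha_L .
\end{equation}
From the definition of $J_n$,
\begin{equation}\label{balance}
nJ_n^{-2\alpha/d}\le J_n,\qquad nJ_n^{-4\alpha/d}\le n^{-2r},\qquad\delta_nJ_n^{1/2}=\varepsilon_n .
\end{equation}
When $r\ge0$, both $J_n$ and $K_n$ are at most $n^{1-c}$.

We use two standard bounds. If the eigenvalues of $\Sigma_2$ are bounded away from zero, Pinsker's inequality gives
\begin{equation}\label{gauss}
\|N(\mu_1,\Sigma_1)-N(\mu_2,\Sigma_2)\|_\TV\lesssim|\mu_1-\mu_2|+\|\Sigma_1-\Sigma_2\|_\HS ,
\end{equation}
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. If $\lambda,\lambda^*$ are two laws of a pair $(\theta,g)$, the triangle inequality gives, for any versions of the conditional laws,
\begin{equation}\label{cond}
E_\lambda\|\lambda(\cdot\,|g)-\lambda^*(\cdot\,|g)\|_\TV\le2\|\lambda-\lambda^*\|_\TV .
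\end{equation}

\begin{lemma}\label{pilot}
If $r>0$, there is an estimator $\tilde f(y)$, taking finitely many values in $C^\gamma_L$, such that $\Pr(\|\tilde f-f\|_\infty>\delta_n)\le1/n$ for all $\theta\in\Theta$.
\end{lemma}

The second lemma exchanges one set of known variances for another.

\begin{lemma}\label{change}
Let $r>0$ and $|v|_\infty,|v'|_\infty\le L$. There is an invertible matrix $\Lambda_{v,v'}$, continuous in $(v,v')$, that carries $N(\eta,e^v)$ to within $CJ_n^{1/2}|v-v'|_\infty$ in total variation of $N(\eta,e^{v'})$, for all $\eta\in C^\alpha_L$.
\end{lemma}

The third lemma is the main step. For vectors $\nu,\omega,\tau$ with $|\tau|_\infty\le1/2$, let $\mathcal N_\tau(\nu,\omega)$ be the law of $(z,w)$ whose density with respect to the standard normal law is proportional to
$$\exp\Big(\nu^Tz+\omega^Tw-\frac12\sum_i\tau_iz_i^2\Big).$$
Thus $z\sim N(\Sigma\nu,\Sigma)$ with $\Sigma=\diag(1+\tau_i)^{-1}$, and $w\sim N(\omega,I)$ is independent of $z$.

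\begin{lemma}\label{flow}
Let $K\le\bar n$ be a resolution and $P$ an orthogonal projection of rank $J$. There is a Borel bijection, depending only on $K$, $P$ and the design, with the following property. Suppose that
$$P\mu=\mu,\quad P\nu=P\omega=0,\quad\max\{|\mu|_\infty,|\nu|_\infty\}\le m\le n^{-1/4},\quad|\tau|_\infty\le2(K/n)^{1/2},$$
and let $\beta=\min_{b\in\mathcal S_K}|\tau-b|_\infty$. Then the bijection carries $\mathcal N_\tau(\nu+\mu,\omega)$ to within
$$C(Km^2+J\beta^2+nm^4)^{1/2}$$
in total variation of $\mathcal N_\tau(\nu,\omega+\mu)$.
\end{lemma}

The last lemma supplies the priors for the converse. For the sub-Gaussian norm $\|\cdot\|_{\psi_2}$ and the inequalities of Hoeffding and Bernstein, see \cite[Chapter 2]{Ver}.

\begin{lemma}\label{priors}
Let $r\ge0$. There are a resolution $M\asymp\min\{J_n,K_n\}$, an integer $q\ge1$, and finitely supported priors $\Pi_1$ on $C^\alpha_L$ and $\Pi_2$ on $C^\gamma_L$, whose Bayes law has the following properties.
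\begin{itemize}
\item[(i)] The restrictions of $\theta$ to the cubes of $\mathcal I_M$ are independent.
\item[(ii)] For $k=1,\dots,M$ there are $A_k\in\{0,1\}$ and $B_{k1},\dots,B_{kq}\in\{-1,1\}$, determined by the restrictions to the $k$th cube of $\eta$ and of $f$ respectively, such that $B_{k1},\dots,B_{kq}$ are independent given $(A_k,y)$.
\item[(iii)] With $\rho=n^{-r}M^{-1/2}$ and
$$G_k=q^{-1/2}\sum_{l=1}^q\big|E(B_{kl}|A_k=1,y)-E(B_{kl}|A_k=0,y)\big|,$$
we have $E[\Var(A_k|y)\,G_k]\gtrsim\rho$, $EG_k^2\lesssim\rho^2$ and $\|G_k\|_{\psi_2}\lesssim1$.
\end{itemize}
\end{lemma}

\subsection{Proof for theorem 1}

We first prove a local statement on a subdesign. For each $f_0\in C^\gamma_L$ there is a Borel bijection $\Phi_{f_0}$ such that
\begin{equation}\label{local}
\big\|\mathcal L(\Phi_{f_0}(y,\xi))-N(0,e^f)\otimes N(\eta,e^{f_0})\big\|_\TV\lesssim\varepsilon_n
\end{equation}
for all $\theta\in\Theta$ with $\|f-f_0\|_\infty\le\delta_n$. Here $\mathcal L$ denotes the law.

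Multiply $y$ by $\varphi=e^{-f_0/2}$. It then has mean $\mu=\varphi\eta$ and covariance $\Sigma=\diag(1+\tau_i)^{-1}$, where $\tau=e^{f_0-f}-1$. The function $\tau$ has bounded $C^\gamma$ norm, and $|\tau|_\infty\le2\delta_n$. It suffices to carry the law of $(y,\xi)$ to within $C\varepsilon_n$ of $\mathcal N_\tau(0,\mu)$, because dividing both vectors by $\varphi$ then gives (\ref{local}).

Let $J(0)$ be the smallest resolution that is at least $J_n$, and let $J(t)=2^{dt}J(0)$. Let $K(t)$ be the smallest resolution that is at least
$$(\log n)^4J(t)^{(2\alpha+d)/(2\gamma+d)} .$$
Then $K(t)\ge(\log n)^4K_n=n\delta_n^2$. Let $t^*$ be the largest $t$ with $\max\{J(t),K(t)\}\le\bar n$. It is nonnegative, because $J(0)$ and $K(0)$ are $O((\log n)^4\max\{J_n,K_n\})$. With $\kappa=(4\alpha\gamma-d^2)/(d(2\gamma+d))>0$, direct calculation gives
\begin{equation}\label{scales}
K(t)J(t)^{-2\alpha/d}\lesssim(\log n)^4J(t)^{-\kappa},\quad J(t)K(t)^{-2\gamma/d}\le J(t)^{-\kappa},\quad J(0)^{-\kappa}\le n^{-2r}.
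\end{equation}
For $t\le t^*$, let $P_t$ be the orthogonal projection onto $\varphi\mathcal S_{J(t)}$. These spaces are nested.

We start by exchanging the lowest frequencies of the two vectors:
$$z=(I-P_0)y+P_0\xi,\qquad w=P_0y+(I-P_0)\xi .$$
This map is orthogonal, and $(z,w)$ has mean $((I-P_0)\mu,P_0\mu)$. Its covariance differs from $\diag(\Sigma,I)$ by a matrix of rank $O(J_n)$ and operator norm $O(\delta_n)$. Also $|(\Sigma-I)(I-P_0)\mu|\lesssim\delta_nJ_n^{1/2}$, by (\ref{approx}) and (\ref{balance}). By (\ref{gauss}), the law of $(z,w)$ is within $C\varepsilon_n$ of $\mathcal N_\tau((I-P_0)\mu,P_0\mu)$.

For $t=1,\dots,t^*$ in turn, apply Lemma \ref{flow} with $K=K(t)$ and $P=P_t-P_{t-1}$. The vector moved is $P\mu$, and $\nu=(I-P_t)\mu$, $\omega=P_{t-1}\mu$. By (\ref{approx}) we may take $m=CJ(t)^{-\alpha/d}$, which is at most $n^{-1/4}$ by (\ref{balance}). We have $|\tau|_\infty\le2(K(t)/n)^{1/2}$ and $\beta\lesssim K(t)^{-\gamma/d}$. So this step carries $\mathcal N_\tau((I-P_{t-1})\mu,P_{t-1}\mu)$ to $\mathcal N_\tau((I-P_t)\mu,P_t\mu)$, with an error whose square is at most a constant times
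$$(\log n)^4J(t)^{-\kappa}+nJ(t)^{-4\alpha/d}\lesssim2^{-ct}\varepsilon_n^2 .$$
The errors add up to $O(\varepsilon_n)$.

It remains to deal with $(I-P_{t^*})\mu$. If $\alpha<\gamma$, then $J(t^*)=\bar n$. We apply Lemma \ref{flow} once more, with $K=K(t^*)$, $P=I-P_{t^*}$ and $\nu=0$. The rank of $P$ is at most $n\lesssim(\log n)^3J(t^*)$, so by (\ref{scales}) the error is again $O(\varepsilon_n)$. If $\alpha\ge\gamma$, then $K(t^*)\asymp\bar n$ and $J(t^*)\ge n^cJ(0)$. In this case
$$|(I-P_{t^*})\mu|^2\lesssim(\log n)^3K(t^*)J(t^*)^{-2\alpha/d}\lesssim(\log n)^7J(t^*)^{-\kappa}\lesssim\varepsilon_n^2 ,$$
and by (\ref{gauss}) no further step is needed. This proves (\ref{local}).

To remove the localization we split the sample, following Nussbaum \cite{Nuss}. Let superscripts $1$ and $2$ refer to two complementary subdesigns. We make four transformations.
\begin{enumerate}
\item Let $f_1=\tilde f(y^1)$, and replace $(y^2,\xi^2)$ by $(z^2,w^2)=\Phi_{f_1}(y^2,\xi^2)$. The target law, given $(y^1,\xi^1)$, is $N(0,e^f)\otimes N(\eta,e^{f_1})$.
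\item Let $f_2=\tilde f(z^2)$, and replace $w^2$ by $\Lambda_{f_1,f_2}w^2$. In the target law, $w^2\sim N(\eta,e^{f_2})$ given all other variables, so $(z^2,w^2)$ is independent of $(y^1,\xi^1)$.
\item Replace $(y^1,\xi^1)$ by $(z^1,w^1)=\Phi_{f_2}(y^1,\xi^1)$. In the target law, $z\sim N(0,e^f)$, and $w\sim N(\eta,e^{f_2})$ given $z$.
\item Replace $w$ by $\Lambda_{f_2,\hat f}\,w$. The target law is (\ref{two}).
\end{enumerate}
Suppose that a step is started from the exact target law of the preceding one. By Lemma \ref{pilot}, which covers $\eta=0$, the estimators it uses are within $\delta_n$ of $f$ except with probability $2/n$. Condition on the coordinates that it leaves unchanged. Then (\ref{local}) or Lemma \ref{change} shows that the step reaches its own target up to an error $O(\varepsilon_n+1/n)=O(\varepsilon_n)$. The four errors add.

Each step transforms some coordinates bijectively, in a way determined by the others. So the composition $\Phi_n$ is a Borel bijection. It defines a Markov kernel from $\mathcal E_n$ to $\mathcal F_n$. Applying $\Phi_n^{-1}$ and discarding $\xi$ gives a kernel in the other direction with no larger error. \qed

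\subsection{Proof for corollary 1}

Since $\Phi_n$ is a bijection and $\xi$ is independent of $(\theta,y)$, the conditional law of $\theta$ given $\Phi_n(y,\xi)$ is $\Pi(\cdot\,|y)$. In $\mathcal F_n$ the posterior is $\Pi_1(\cdot\,|w,z)\otimes\Pi_2(\cdot\,|z)$. By Theorem \ref{upper}, the two joint laws of $(\theta,z,w)$ are within $C\varepsilon_n$, so (\ref{cond}) gives the first claim. A law within $\varepsilon$ of some product law is within $3\varepsilon$ of the product of its own marginals. Hence $D_n\lesssim\varepsilon_n$.

For the last claim, given $\varepsilon>0$, choose $L$ so that $\Pi(C^\alpha_L\times C^\gamma_L)\ge1-\varepsilon$. Conditioning on this set gives a product prior and changes the Bayes law by at most $\varepsilon$. By (\ref{cond}) and the previous paragraph, the upper limit of the expectation is at most an absolute constant times $\varepsilon$. \qed

\subsection{Proof for corollary 2}

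Let $\alpha,\gamma>1/2$, so that $r>0$. By Theorem \ref{upper} it is enough to compare $\mathcal W_n$ with $\mathcal F_n$. In $\mathcal W_n$, replace $\eta$ by the step function equal to $\eta(x_i)$ on $I_i=((i-1)/n,i/n]$. This costs $O(n^{1/2-\min\{\alpha,1\}})$ in total variation. After the replacement, a sufficient statistic consists of $Z$ and the weighted averages
$$\bar w_i=\int_{I_i}e^{-\check f}\,dW\Big/\int_{I_i}e^{-\check f}\,dx .$$
Given $Z$, we have $\bar w\sim N(\eta,e^{v(Z)})$, where $e^{-v_i(Z)}=n\int_{I_i}e^{-\check f}dx$. Moreover $|v(Z)-f|_\infty\le2\delta_n$ with probability tending to one, uniformly in $f$.

We now use the following result of Grama and Nussbaum \cite[equation (1.3) and Section 4.2]{GN}. If $V$ ranges over a H\"older ball of order above $1/2$ and is bounded away from zero and infinity, then independent observations $z_i\sim N(0,V(i/n))$ are asymptotically equivalent to the observation $dZ=\log V\,dx+\sqrt{2/n}\,dB_1$.

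Given $(z,w)$ from $\mathcal F_n$, generate $Z^*$ from $z$ by their kernel, and return $(Z^*,\Lambda_{\hat f,v(Z^*)}w)$. With probability tending to one, $|\hat f-v(Z^*)|_\infty\le3\delta_n$. Lemma \ref{change}, applied given $(z,Z^*)$, shows that the law of the output is uniformly within $o(1)$ of the law of $(Z,\bar w)$. In the other direction, generate $z^*$ from $Z$ and return $(z^*,\Lambda_{v(Z),\hat f(\cdot;z^*)}\bar w)$. The same argument applies.

Necessity follows by the device of Brown and Low \cite{BL}. The function $h(x)=cn^{-1/2}\sin(\pi nx)$ vanishes at the design points. If $\alpha\le1/2$ and $c$ is small, then $(h,0)\in\Theta$. The parameters $(h,0)$ and $(0,0)$ give the same law in $\mathcal E_n$, while in $\mathcal W_n$ their laws stay a positive distance apart. If $\gamma\le1/2$, use $(0,h)$ instead. \qed

\subsection{Proof for theorem 2}

If $r<0$, there is $t>1$ with $r(t\alpha,t\gamma)=0$, and $\Theta$ contains $C^{t\alpha}_{L'}\times C^{t\gamma}_{L'}$ for some $L'>0$. Shrinking the two balls cannot increase $\Delta_n$ or $D_n$. So we may assume $r\ge0$. Put $u=n^{-r}$ and take the priors of Lemma \ref{priors}. As in the nonequivalence proof of Brown and Zhang \cite{BZ}, a small effect will be accumulated over many independent blocks. Both bounds come from the following claim.

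\medskip
\noindent\emph{Claim.} Let $(\theta^1,y^1)$ and $(\theta^2,y^2)$ each have the Bayes law, and let $y'$ be any random vector in $\mathbb R^n$. Suppose that, given $(y^1,y^2,y')$, the parameters $\theta^1$ and $\theta^2$ are independent with laws $\Pi(\cdot\,|y^1)$ and $\Pi(\cdot\,|y^2)$. Then the total variation distance from the law of $(\eta^1,f^2,y')$ to the Bayes law is at least $cu/\log(2+1/u)$.
\medskip

To prove the claim, let $s_{kl}(y)\in\{-1,1\}$ be the sign of the $l$th difference in the definition of $G_k$. Define
$$\tilde B_k=q^{-1/2}\sum_ls_{kl}(y)B_{kl},\qquad\Psi(\eta,f,y)=\sum_{k=1}^M\big(A_k-\tilde B_k-m_k(y)\big)^2 ,$$
where $m_k(y)=E(A_k-\tilde B_k|y)$ under the Bayes law. Let
$$v_k=\Var(A_k|y),\qquad v_k'=\frac1q\sum_l\Var(B_{kl}|A_k,y),\qquad\psi=\sum_kE(v_k+v_k').$$
By Lemma \ref{priors}(i), each quantity with index $k$ depends only on the parameters and data in the $k$th cube.

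Consider first $X=(\Psi(\eta,f,y)-\psi)/\sqrt M$ under the Bayes law. The conditional mean $E(\tilde B_k|A_k,y)$ equals $A_kG_k$ plus a function of $y$. Therefore
$$A_k-\tilde B_k-m_k=\big(A_k-E(A_k|y)\big)(1-G_k)-\big(\tilde B_k-E(\tilde B_k|A_k,y)\big).$$
The two terms are uncorrelated, and the second has conditional variance $v'_k$. Since $\rho\to0$, Lemma \ref{priors}(iii) gives
$$EX=M^{-1/2}\sum_kE\big[v_k(G_k^2-2G_k)\big]\in[-Cu,-cu].$$
Both terms also have bounded sub-Gaussian norm, and different cubes are independent. By Bernstein's inequality, $\Pr(|X|>t)\le Ce^{-ct}$ for all $t>0$. Let $\chi_t$ denote truncation to $[-t,t]$. Then
\begin{equation}\label{true}
E\chi_t(X)\le-cu+Ce^{-ct}.
\end{equation}

Now consider $X'=(\Psi(\eta^1,f^2,y')-\psi)/\sqrt M$. Condition on $y^1,y^2,y'$ and on the values $A_k(\eta^2)$, $k\le M$. All the variables $A_k(\eta^1)$ and $B_{kl}(f^2)$ are then independent. So $\Psi(\eta^1,f^2,y')=\sum_k(\zeta_k+a_k)^2$, where the $a_k$ are fixed by the conditioning and the $\zeta_k$ are independent, centered and uniformly sub-Gaussian. The conditional variance of $\zeta_k$ is
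$$v_k(y^1)+v'_k(A_k(\eta^2),y^2),$$
whatever the signs $s_{kl}(y')$ are. Put
$$X''=M^{-1/2}\Big(\sum_k\zeta_k^2-\psi+2\cdot1\{|a|^2\le M\}\sum_ka_k\zeta_k\Big).$$
This is $M^{-1/2}$ times the total of four centered sums: $\sum(\zeta_k^2-v_k-v'_k)$, $\sum(v_k-Ev_k)$, $\sum(v_k'-Ev_k')$ and the linear term. The first and the last have conditionally independent terms. Each of the other two has bounded independent terms, since it involves only one pair $(\theta^j,y^j)$. Hence $EX''=0$ and $\Pr(|X''|>t)\le Ce^{-ct}$.

We have $X'\ge X''$ unless $|a|^2>M$ and $2\sum a_k\zeta_k<-|a|^2$. By Hoeffding's inequality this event has probability at most $e^{-cM}$. Therefore
\begin{equation}\label{crossed}
E\chi_t(X')\ge-Ce^{-ct}-2te^{-cM}.
\end{equation}
Take $t$ to be a large constant times $\log(2+1/u)$. Since $M\ge n^c$, (\ref{true}) and (\ref{crossed}) give $E\chi_t(X')-E\chi_t(X)\gtrsim u$. The left side is at most $2t$ times the total variation distance, and the claim follows.

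To bound $D_n$, take $y^1=y^2=y'=y$ and let $\theta^1,\theta^2$ be independent draws from the posterior. The distance in the claim is then exactly the expectation in the definition of $D_n$.

To bound $\Delta_n$, let $\mathcal G$ be separated, with kernels to and from $\mathcal E_n$ whose errors are at most $\varepsilon$. Draw $(\theta^1,y^1)$ from the Bayes law, and generate $g$ from $y^1$ by the first kernel. Given $g$, let $(\theta^2,y^2)$ be an independent copy of $(\theta^1,y^1)$, and independently generate $y'$ from $g$ by the second kernel. These variables satisfy the hypotheses of the claim.

Let $\lambda$ be the law of $(\theta^1,g)$. Let $\lambda^*$ be the law of $(\theta,g)$ when $\theta\sim\Pi$ and $g$ is observed in $\mathcal G$. Then $\|\lambda-\lambda^*\|_\TV\le\varepsilon$. By (\ref{cond}), the law $\lambda(d\theta^1,dg)\lambda(d\theta^2|g)$ is within $3\varepsilon$ of $\lambda^*(d\theta^1,dg)\lambda^*(d\theta^2|g)$. Because $\mathcal G$ is separated, $\lambda^*(\cdot\,|g)$ is a product measure. So under the latter law, $(\eta^1,f^2,g)$ again has the law $\lambda^*$. Applying the second kernel, we find that the law of $(\eta^1,f^2,y')$ is within $4\varepsilon$ of the Bayes law. The claim gives $\varepsilon\gtrsim u/\log(2+1/u)$, which is the assertion both for $r>0$ and for $r=0$. \qed

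\section{Discussion}

For normal errors, H\"older balls and regularly spread covariates, we have determined when the mean and the variance function can be separated, and the rate of separation up to a factor $(\log n)^3$. We do not know the correct power of the logarithm.

Several restrictions remain. The statements about the exact posterior $\Pi(\cdot\,|y)$ are averages under the Bayes law. At a fixed true parameter, Theorem \ref{upper} describes the product posterior computed from $\Phi_n(y,\xi)$, but it does not say that the exact posterior is close to it. The map $\Phi_n$ uses $\alpha$, $\gamma$ and $L$, although it remains valid on every smoother subset of $\Theta$, so that procedures which adapt over such subsets can be transferred. Random covariates were treated conditionally, and the white noise form was proved only for $d=1$. Finally, Lemma \ref{flow} relies on the normal errors, and it would be interesting to find the boundary for other symmetric error laws.

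\section{Appendix A. Proof of Lemma 1}

We multiply residuals from two independent fits, as in the double cross-fitting of Newey and Robins \cite{NR}. Split the points into three subdesigns. Let $\hat\eta'$ and $\hat\eta''$ be the least squares fits from $\mathcal S_J$, with $J\asymp J_n$, on the first two. For $i$ in the third, put
$$U_i=(y_i-\hat\eta'(x_i))(y_i-\hat\eta''(x_i)).$$
Each fit has bias $O(J_n^{-\alpha/d})$. By independence and (\ref{balance}), $EU_i=V(x_i)+O(n^{-1/2})$. By (\ref{norming}), each of the two residual vectors has the form $b+F\epsilon$, where $|b|_\infty$ and the operator norm of $F$ are bounded. For any vector $\pi$, the variable $\pi^TU$ is thus a polynomial of degree two in $\epsilon$. Its linear part has Euclidean norm $O(|\pi|)$ and its quadratic part has Hilbert--Schmidt norm $O(|\pi|)$. Diagonalizing the quadratic part and using Bernstein's inequality, we get
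$$\Pr(|\pi^T(U-EU)|>t|\pi|)\le Ce^{-ct}.$$

Let $\tilde V$ be the least squares fit of $U$ from $\mathcal S_K$, with $K\asymp K_n$. At each point, $\tilde V=\pi^TU$ with $\sum|\pi_i|\lesssim1$ and $|\pi|^2\lesssim K_n/n$. Its bias is $O(K_n^{-\gamma/d}+n^{-1/2})=O((K_n/n)^{1/2})$. By a union bound, with probability at least $1-1/n$, the error of $\tilde V$ is $O((K_n/n)^{1/2}\log n)$ at all design points. Applying (\ref{norming}) to the difference between $\tilde V$ and a piecewise Taylor approximation of $V$ extends this bound to $[0,1]^d$.

Finally, let $\tilde f$ minimize $\|e^{\tilde f}-\tilde V\|_\infty$ over a finite $1/n$-net of $C^\gamma_L$ in the supremum norm. On the same event, $\|\tilde f-f\|_\infty\lesssim(K_n/n)^{1/2}\log n=o(\delta_n)$. \qed

\section{Appendix B. Proof of Lemma 2}

Let $P$ be the orthogonal projection onto $\mathcal S_J$, with $J\asymp J_n$. Let $S=\diag(e^{(v'_i-v_i)/2})$ and $\Lambda=P+S(I-P)$. If $\Lambda x=0$, then $(I-P)S(I-P)x=0$. As $S$ is positive definite, this gives $(I-P)x=0$, and then $Px=0$. So $\Lambda$ is invertible. By (\ref{approx}) and (\ref{balance}),
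$$|\Lambda\eta-\eta|=|(S-I)(I-P)\eta|\lesssim J_n^{1/2}|v-v'|_\infty .$$
Also $\|\Lambda-S\|_\HS=\|(I-S)P\|_\HS\lesssim J_n^{1/2}|v-v'|_\infty$. Since $S\diag(e^{v_i})S=\diag(e^{v'_i})$, the result follows from (\ref{gauss}). \qed

\section{Appendix C. Proof of Lemma 3}

The rotation $\dot z=-Pw$, $\dot w=Pz$, run for time $\pi/2$, would move the mean as required, but it would also disturb the variance. We constrain it so that the statistics $\sum_ib_iz_i^2$, $b\in\mathcal S_K$, do not change.

\paragraph{The flow.}
Let $\Gamma=\Gamma(z)$ be the orthogonal projection onto $\{b\circ z:b\in\mathcal S_K\}$, which is the span of the gradients of these statistics. It is smooth wherever $b\mapsto b\circ z$ is injective. If injectivity fails at $z$, some nonzero $b\in\mathcal S_K$ vanishes on the support of $z$. Choose one such $b$ for each support for which this happens. Let $\Omega$ be the set of $z$ with $\sum b_iz_i^2\ne0$ for each of these finitely many $b$. Then $\Omega$ is open and has full measure, it is a union of joint level sets of the statistics, and $\Gamma$ is smooth on it.

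On the set $\{z\in\Omega\}$ consider the system
\begin{equation}\label{ode}
\dot z=-(I-\Gamma)Pw,\qquad\dot w=P\dv\Gamma,\qquad\text{where }(\dv\Gamma)_i=\sum_j\frac{\partial\Gamma_{ij}}{\partial z_j}.
\end{equation}
It conserves the statistics, and $|z|^2$ is one of them. So $z$ stays in a compact subset of $\Omega$, $\dot w$ stays bounded, and the flow $\Phi_s$ exists for all times. Let $\Phi_s$ be the identity when $z\notin\Omega$.

Write $Y$ for the vector field in (\ref{ode}). Its divergence is $w^TP\dv\Gamma$. Since $\Gamma z=z$, its inner product with $(z,w)$ has the same value. By Liouville's theorem, $\Phi_s$ preserves the standard normal law. The required bijection is $\Phi_{\pi/2}$.

\paragraph{Reduction to a variance.}
For $0\le s\le\pi/2$, let $\nu_s=\nu+\mu\cos s$. Let $\ell_s$ be the density of $\mathcal N_\tau(\nu_s,\omega+\mu\sin s)$ with respect to the standard normal law, and let $E_s$ and $\Var_s$ refer to this distribution. Put $R_s=(\partial_s+Y\cdot\nabla)\log\ell_s$. Then
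$$\ell_t(\Phi_t(z,w))-\ell_0(z,w)=\int_0^t(\ell_sR_s)(\Phi_s(z,w))\,ds .$$
The moment bounds below show that $\sup_sE_s|R_s|<\infty$. Integrating the identity against the standard normal law gives $E_sR_s=0$ for almost every $s$. Integrating its absolute value shows that twice the total variation error is at most
\begin{equation}\label{tv}
\int_0^{\pi/2}E_s|R_s|\,ds\le\int_0^{\pi/2}(\Var_sR_s)^{1/2}\,ds .
\end{equation}

\paragraph{A formula for $R_s$.}
The matrix $\Gamma$ is block diagonal. There is one block for each cube of $\mathcal I_K$, and its size is of order $N=n/K$. Within a block, let $e_i\in\mathbb R^{q_0}$ be the rows of a matrix whose columns are an orthonormal basis of the polynomials, where $q_0$ is the fixed dimension of that space. Then $\sum e_ie_i^T=I$, and $|e_i|^2\lesssim1/N$ by (\ref{norming}). With sums taken over the block,
$$\Gamma_{ij}=z_iz_jH_{ij},\qquad H_{ij}=e_i^T\Xi^{-1}e_j,\qquad\Xi=\sum_jz_j^2e_je_j^T .$$
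We have $\partial H_{ij}/\partial z_j=-2z_jH_{ij}H_{jj}$. Since constants are polynomials, $\sum_jH_{ij}z_j^2=1$. Hence $\dv\Gamma=z+k\circ z$, where
$$k_i=H_{ii}+\sum_jH_{ij}(1-z_j^2)-2\sum_jz_j^2H_{ij}H_{jj}.$$
Write $\tau=b+\tau'$ with $b\in\mathcal S_K$ and $|\tau'|_\infty=\beta$. As $(I-\Gamma)(b\circ z)=0$,
$$(I-\Gamma)(\tau\circ z)=h\circ z,\qquad h_i=\tau'_i-\sum_jH_{ij}z_j^2\tau'_j .$$
Up to an additive constant that does not depend on $(z,w)$,
$$R_s=-\sin s\,\mu^Tz+\cos s\,\mu^Tw-(\nu_s-\tau\circ z)^T(I-\Gamma)Pw+\sin s\,\mu^T\dv\Gamma ,$$
where we used $P\omega=0$. Since $P\nu_s=\mu\cos s$, the first two terms cancel against parts of the last two. Under $E_s$ we have $Pw=\mu\sin s+P\zeta$, with $\zeta$ standard normal and independent of $z$. So, up to the same constant,
\begin{equation}\label{resid}
R_s=\zeta^TP\big(\Gamma\nu_s+h\circ z\big)+\sin s\ \mu^T\big(\Gamma\nu_s+(h+k)\circ z\big).
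\end{equation}

\paragraph{Moment bounds.}
Let $\|\cdot\|_p$ be the $L_p$ norm under $E_s$. Only finitely many values of $p$ are needed, and $N\ge(\log n)^3\to\infty$. The $z_i$ are independent normal variables with
$$|E_sz_i|\lesssim m,\qquad|E_sz_i^2-1|\lesssim N^{-1/2}+m^2\lesssim N^{-1/2}.$$
By the Cauchy--Binet formula, $\det\Xi$ is a weighted average of the products $\prod_{i\in S}z_i^2$ over sets $S$ of size $q_0$, and the sets containing $i$ have total weight $|e_i|^2$. The inequality of arithmetic and geometric means gives Ball's bound \cite{Ball}, $\det\Xi\ge\prod_i|z_i|^{2|e_i|^2}$. Once $4p|e_i|^2\le1$ for all $i$, Jensen's inequality yields
$$E_s(\det\Xi)^{-p}\le\prod_i\big(E_s|z_i|^{-1/2}\big)^{4p|e_i|^2}\le C^{4pq_0}.$$
The operator norm of $\Xi^{-1}$ is at most $(\operatorname{tr}\Xi)^{q_0-1}/\det\Xi$, so it has bounded moments of each fixed order.

Treating the means and the centered parts separately, we also have, for $x=\mu$ or $x=\nu_s$,
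$$\Big\|\sum_je_j(1-z_j^2)\Big\|_p\lesssim1,\qquad\Big\|\sum_je_jz_jx_j\Big\|_p\lesssim m+N^{1/2}m^2 .$$
Put $\vartheta=m^2+Nm^4\le2$, and let a subscript $I$ denote restriction to a block. Note that $|(\Gamma x)_I|^2$ is the quadratic form of $\Xi^{-1}$ at $\sum_je_jz_jx_j$. H\"older's inequality now gives
\begin{equation}\label{moments}
\|k_i\|_4\lesssim N^{-1/2},\qquad\|h_i\|_4\lesssim\beta\lesssim N^{-1/2},\qquad\big\||(\Gamma x)_I|^2\big\|_2\lesssim\vartheta .
\end{equation}

The vectors $h$ and $k$ depend on $z$ only through the moduli $|z_i|$. Given the moduli, the $z_i$ are independent. Their conditional variances are at most $z_i^2$, and their conditional means $|z_i|\tanh(\nu_{s,i}|z_i|)$ are at most $2mz_i^2$ in absolute value. Let $a$ be any vector that depends only on the moduli and has $\max_i\|a_i\|_4\le\sigma$. For any fixed matrix $F$ with $n'$ columns, it follows that
\begin{equation}\label{signs}
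E_s|F(a\circ z)|^2\lesssim\sigma^2\big(\|F\|_\HS^2+n'm^2\|F\|_{\mathrm{op}}^2\big).
\end{equation}

\paragraph{Conclusion.}
By (\ref{moments}), and (\ref{signs}) with $F=P$, the first term of (\ref{resid}) has variance
$$E_s|P(\Gamma\nu_s+h\circ z)|^2\lesssim K\vartheta+\beta^2(J+nm^2)\lesssim K\vartheta+J\beta^2 .$$
The second term is a sum of $K$ independent contributions, one from each block. By (\ref{moments}), and (\ref{signs}) with $F=\mu_I^T$, each contribution has second moment at most a constant times
$$E_s\big[|(\Gamma\mu)_I|^2\,|(\Gamma\nu_s)_I|^2\big]+N^{-1}(Nm^2+N^2m^4)\lesssim\vartheta^2+\vartheta\lesssim\vartheta .$$
Hence $\Var_sR_s\lesssim K\vartheta+J\beta^2=Km^2+nm^4+J\beta^2$, and (\ref{tv}) finishes the proof. \qed

\section{Appendix D. Proof of Lemma 4}

Choose resolutions $M\asymp\min\{J_n,K_n\}$ and $M'\asymp\max\{J_n,K_n\}$ with $M'\ge4^dM$. Then $M'\le n^{1-c}$ and $\rho\asymp(M'/n)^{1/2}$. Fix a smooth function $\phi$ with values in $[0,1]$ that is supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$.

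We use the same construction independently in every cube of $\mathcal I_M$, which gives (i), and we drop the index $k$. Let $\phi_0$ be $\phi$ rescaled to the cube. The central part of the cube, on which $\phi_0=1$, contains $p=2^{-d}M'/M$ cubes of $\mathcal I_{M'}$. Let $\phi_1,\dots,\phi_p$ be $\phi$ rescaled to these, and write $\phi_{li}=\phi_l(x_i)$. By (\ref{design}), $\sum_i\phi_{li}^2\asymp n/M'$ for $l\ge1$.

A signed sum of such bumps with height $h\le1/2$ at resolution $J$ has $C^\alpha$ norm $O(hJ^{\alpha/d})$, and so does the logarithm of one plus the sum. The same holds with $\gamma$ in place of $\alpha$. The functions below therefore lie in $\Theta$ if the constant $c_1$ is small enough. In both cases, $A$ is uniform on $\{0,1\}$, all signs are uniform on $\{-1,1\}$, and these variables are independent.

We shall find that, given $(A,y)$, the $B_l$ are independent with means $\tanh(S_l+AR_l)$, for certain statistics $S_l$ and $R_l$. This gives (ii), together with
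$$G=q^{-1/2}\sum_l|\tanh(S_l+R_l)-\tanh S_l| .$$

\paragraph{The case $\alpha\ge\gamma$.}
Here $M\asymp n^{d/(2\alpha+d)}$ and $M'\asymp K_n$. Take $q=p$ and
$$\eta=Ah\phi_0,\quad e^{-f}=1+\delta\sum_{l=1}^pB_l\phi_l,\quad h=c_1(M/n)^{1/2},\quad\delta=c_1(M'/n)^{1/2}.$$
The part of the log-likelihood that depends on $B_l$ is $B_l(S_l+AR_l)$, where
\begin{equation}\label{SR}
S_l=\frac12\sum_i\big[\operatorname{artanh}(\delta\phi_{li})-\delta\phi_{li}y_i^2\big],\qquad R_l=\delta h\sum_i\phi_{li}(y_i-h/2).
\end{equation}
Given $\theta$, the sum $S_l$ has $O(\delta^{-2})$ independent terms, each with mean $O(\delta^2+\delta h^2)$ and variance $O(\delta^2)$. Since $h^2\lesssim\delta$, we get $ES_l^2\lesssim1$. Given $\theta$, the variable $R_l$ is normal with mean $O(h)$ and standard deviation of order $h\asymp\rho/\sqrt q$. Since $G\le q^{-1/2}\sum|R_l|$, it follows that $\|G\|_{\psi_2}\lesssim\rho$.

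\paragraph{The case $\alpha<\gamma$.}
Here $M\asymp K_n$ and $M'\asymp(n^2/M)^{d/(4\alpha+d)}$, and $p\to\infty$. We give the mean random signs $s_l$, as in minimax signal detection \cite{IS}. Take $q=1$ and
$$\eta=Ah\sum_{l=1}^ps_l\phi_l,\quad e^{-f}=1+\delta B_1\phi_0,\quad h^2=c_1^2\frac{(MM')^{1/2}}{n},\quad\delta=c_1(M/n)^{1/2}.$$
Let $X_l=h\sum_i\phi_{li}y_i$ and $\sigma_l^2=h^2\sum_i\phi_{li}^2\asymp p^{-1/2}$. After averaging over the $s_l$, the likelihood is proportional to $\exp\{B_1S_1+AF(1+\delta B_1)\}$. Here $S_1$ is given by (\ref{SR}) with $\phi_0$ in place of $\phi_l$, and
$$F(t)=\sum_l\big[\log\cosh(tX_l)-t\sigma_l^2/2\big].$$
Again $h^2\lesssim\delta$, so $ES_1^2\lesssim1$. For some $t^*\in[1-\delta,1+\delta]$,
$$R_1=\frac{F(1+\delta)-F(1-\delta)}2=\delta\sum_l\big[X_l\tanh(t^*X_l)-\sigma_l^2/2\big].$$
Given $\theta$, the $X_l$ are independent with laws $N(As_l\sigma_l^2,\sigma_l^2/(1+\delta B_1))$. We have $\sum\sigma_l^2\asymp\sqrt p\to\infty$ and $\sum\sigma_l^4\asymp1$. Hence $\sum X_l^2=(1+o_P(1))\sum\sigma_l^2$ and $\sum X_l^4=O_P(1)$. Using $|x\tanh(t^*x)-t^*x^2|\lesssim x^4$, we obtain
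$$R_1=\Big(\frac12+o_P(1)\Big)\delta\sum_l\sigma_l^2,\qquad\text{where }\ \delta\sum_l\sigma_l^2\asymp\rho .$$
Also $|R_1|\le\delta\sum(2X_l^2+\sigma_l^2)$ and $G\le\min\{2,|R_1|\}$. So $EG^2\lesssim\rho^2$ and $\|G\|_{\psi_2}\lesssim1$.

\paragraph{The lower bound in (iii).}
Given $f$, let $p_0$ and $p_1$ be the densities of the data in the cube when $A=0$ and $A=1$. The integral $\int p_1^2/p_0$ equals $\exp(h^2\sum_i\phi_{0i}^2e^{-f(x_i)})$ in the first case and $\prod_l\cosh((1+\delta B_1)\sigma_l^2)$ in the second. It is bounded in both. By Jensen's inequality,
$$E\Var(A|y)\ge E\Var(A|y,f)=\frac12E\int\frac{p_1}{1+p_1/p_0}\ge\frac12E\,\frac1{1+\int p_1^2/p_0}\ge c_2$$
for a constant $c_2>0$.

In both cases $S_l$, $R_l$ and $\rho/(\sqrt q\,|R_l|)$ are bounded in probability, uniformly over $l$ and the cubes. So for each $l$, outside an event of probability at most $c_2/2$,
$$|\tanh(S_l+R_l)-\tanh S_l|\gtrsim\rho/\sqrt q .$$
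Since $\Var(A|y)\le1$, the expectation of $\Var(A|y)$ times the left side is also $\gtrsim\rho/\sqrt q$. Summing over $l$ gives $E[\Var(A|y)\,G]\gtrsim\rho$. \qed

\begin{thebibliography}{99}

\bibitem{Ball} K. Ball, Volumes of sections of cubes and related problems, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989, pp. 251--260.

\bibitem{BN} O. Barndorff-Nielsen, Information and Exponential Families in Statistical Theory, Wiley, 1978.

\bibitem{BL} L. D. Brown, M. G. Low, Asymptotic equivalence of nonparametric regression and white noise, Ann. Statist. 24 (1996) 2384--2398.

\bibitem{BZ} L. D. Brown, C.-H. Zhang, Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2, Ann. Statist. 26 (1998) 279--287.

\bibitem{Carter} A. V. Carter, Asymptotic approximation of nonparametric regression experiments with unknown variances, Ann. Statist. 35 (2007) 1644--1673.

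\bibitem{GWB} P. W. Goldberg, C. K. I. Williams, C. M. Bishop, Regression with input-dependent noise: a Gaussian process treatment, in: Advances in Neural Information Processing Systems 10, 1998.

\bibitem{GN} I. Grama, M. Nussbaum, Asymptotic equivalence for nonparametric generalized linear models, Probab. Theory Related Fields 111 (1998) 167--214; arXiv:2412.15057.

\bibitem{Hu} Y. Hu, On the convergence of Bayesian regression models, arXiv:1010.1049 (2010).

\bibitem{IS} Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.

\bibitem{NR} W. K. Newey, J. M. Robins, Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138 (2018).

\bibitem{Nuss} M. Nussbaum, Asymptotic equivalence of density estimation and Gaussian white noise, Ann. Statist. 24 (1996) 2399--2430.

\bibitem{Reiss} M. Rei\ss, Asymptotic equivalence for nonparametric regression with multivariate and random design, Ann. Statist. 36 (2008) 1957--1982.

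\bibitem{SGWH} Y. Shen, C. Gao, D. Witten, F. Han, Optimal estimation of variance in nonparametric regression with random design, Ann. Statist. 48 (2020) 3589--3618.

\bibitem{TJV} V. Tolvanen, P. Jyl\"anki, A. Vehtari, Approximate inference for nonstationary heteroscedastic Gaussian process regression, arXiv:1404.5443 (2014).

\bibitem{Ver} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

\bibitem{WBCL} L. Wang, L. D. Brown, T. T. Cai, M. Levine, Effect of mean on variance function estimation in nonparametric regression, Ann. Statist. 36 (2008) 646--664.

\end{thebibliography}

\end{document}
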